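# Discretization in Semi-Infinite Programming: The rate of convergence on lattice grids and on irregular index sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Still bounds the discretization error at a minimizer of order $p\in\{1,2\}$ by $O(d^{1/p})$, where $d$ is the mesh-size. The bound becomes $O(d^{2/p})$ if the index set $Y\subset\mathbb R^m$ is regular and all its faces are discretized. We strengthen both parts for $C^2$ problems satisfying the Mangasarian–Fromovitz condition. If $m\ge2$ and $Y$ is a smoothly bounded domain, then for almost every orientation the equidistant grid, with no boundary points added, has the rate $d^{2m/((m+1)p)}$ up to a logarithm. This exponent is sharp, and a version for sets with edges is given. For a fixed orientation and a nondegenerate problem we find the exact exponent of the error in the optimal value, in the worst case over shifts of the grid. Finally, the rate $d^{2/p}$ is obtained for every compact index set by adding $O(d^{-m})$ points to the grid.

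**Keywords:** Semi-infinite programming, discretization, rate of convergence, Diophantine approximation.

**Mathematics Subject Classification 2020:** 90C34, 65K05, 11J13.

## 1 Introduction

Let $Y\subset\mathbb R^m$ be compact and non-empty. For $G\subset Y$ we consider

$$\text{SIP}(G):\quad \min f(x)\quad\text{s.t.}\quad x\in F(G)=\{x\in\mathbb R^n\mid g(x,y)\le0,\ y\in G\}.$$

We wish to solve SIP$(Y)$, and we replace it by SIP$(Y_d)$ for a finite grid $Y_d$ of mesh-size $d$. Let $\bar x\in F(Y)$ be a strict local minimizer of order $p\in\{1,2\}$, so that with some $q>0$

$$f(x)-f(\bar x)\ge q\|x-\bar x\|^p\qquad\text{for } x\in F(Y)\text{ near }\bar x. \tag{1}$$

Extending work of Dunham [6] on Chebyshev approximation, Still [15, Theorem 2] proved two estimates for the discrete solutions $x_d$. Both assume the Mangasarian–Fromovitz condition (MFCQ) at $\bar x$.

* (a) For arbitrary grids, $\|x_d-\bar x\|=O(d^{1/p})$.
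* (b) If $Y$ is described by $C^2$ inequalities satisfying MFCQ, and every face of $Y$ carries its own grid of mesh-size $d$, then $\|x_d-\bar x\|=O(d^{2/p})$.

To our knowledge these are the best general bounds available for prescribed grids. For later work see the survey [14], the analysis of computing budgets in [11], and the adaptive methods of [13], [16].

The simplest grid is the intersection of $Y$ with an equidistant lattice. On a curved domain only (a) applies to it. We show that (a) is then usually too pessimistic, and that the conditions on $Y$ in (b) can be removed. For $C^2$ data and under MFCQ at $\bar x$, our results are the following.

1. Let $Y$ be as in (b) and $1\le c<m$. Suppose that only the faces defined by more than $c$ constraints are discretized, and that the active gradients are linearly independent on these faces. For almost every orientation of the lattice, and every $\beta>1$,
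$$\|x_d-\bar x\|=O\Big(\big(d^m|\log d|^\beta\big)^{\frac{2}{(m+c)p}}\Big).$$
No assumption is made on the active index set. For a smooth boundary we may take $c=1$ and add no points at all. The exponents $2m/(m+c)$ lie between those of (a), where $c=m$, and (b), where $c=0$. The estimate fails for $\beta=1$.

2. For a fixed lattice and a nondegenerate problem, the error in the optimal value has the exact exponent $1+1/(1+2\bar\omega)$, in the worst case over shifts of the lattice. Here $\bar\omega$ is a Diophantine exponent of the normal spaces of $Y$ at the active indices. For the standard lattice and polynomial data with rational coefficients, the exponent is an explicit rational number.

3. For every compact $Y$, any grid of mesh-size $d$ can be completed by $O(d^{-m})$ points, independent of $f$ and $g$, so that the rate $O(d^{2/p})$ holds. If $\partial Y$ has measure zero, $o(d^{-m})$ points suffice.

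The closest relatives of the first result are found in the theory of integer convex hulls; see Bárány and Larman [1], Bárány and Matoušek [2], and Ngoc and Reitzner [10]. There the exponent $2m/(m+1)$ describes the average error of a linear function on a smooth convex body. In a semi-infinite program the relevant function $g(x_d,\cdot)$ is nonlinear and depends on the grid. We handle this dependence by applying, scale by scale, the Helly reduction known from convex programming [9].

The third result uses the idea of Dudley [5] and of Bronshtein and Ivanov [4] to project a net from a surrounding sphere. The count $O(d^{-m})$ could also be derived from [4] by lifting $Y$ to a paraboloid. Our construction gives a count that depends only on the size of $\partial Y$.

**Remark :** The first two results need second derivatives with respect to $x$, which (a) and (b) do not. The exceptional set of orientations depends on the problem. Variable index sets are not treated.

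Section 2 explains the effect with an example. Section 3 contains the upper bounds for lattice grids, and Section 4 the matching lower bounds. Arbitrary compact index sets are the subject of Section 5.

## 2 An illustrative example

Our standing assumption is the following.

**A1 :** We have $f\in C^2(\mathbb R^n)$ and $g\in C^2(\mathbb R^n\times\mathbb R^m)$, and (1) holds. The active index set $Y_0=\{y\in Y\mid g(\bar x,y)=0\}$ is non-empty, and there is a vector $\xi$ with $D_xg(\bar x,y)\xi\le-1$ for $y\in Y_0$.

We fix a closed ball $U$ around $\bar x$, of radius at most 1 and small enough for Lemma 1 below. The errors of a grid $G\subset Y$ are measured by

$$E(G)=\max\{\|x-\bar x\|^p+f(\bar x)-f(x)\mid x\in F(G)\cap U,\ f(x)\le f(\bar x)\},$$

$$\Delta(G)=f(\bar x)-\min_{F(G)\cap U}f\ \le\ E(G).$$

Thus $\|x_d-\bar x\|\le E(Y_d)^{1/p}$ for every minimizer $x_d$ of $f$ on $F(Y_d)\cap U$. The same holds for every local solution $x_d\in U$ with $f(x_d)\le f(\bar x)$, an inequality which is also used in [15]. The letter $C$ denotes constants independent of the mesh-size and of the shift $a$ introduced next.

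For an orthogonal matrix $R$ let $\Lambda=R\mathbb Z^m$. The *lattice grids* are

$$Y_{d,a}=Y\cap(a+d\Lambda),\qquad d>0,\ a\in\mathbb R^m .$$

For a linear subspace $V\subset\mathbb R^m$ and $0<t\le1$ define

$$B(V,t)=\{u'+u''\mid u'\in V,\ u''\in V^\perp,\ \|u'\|\le t^2,\ \|u''\|\le t\},$$

$$w(V,t)=\min_{k\in\Lambda\setminus\{0\}}\max\{t^2\|k\|,\ t\operatorname{dist}(k,V)\}.$$

For each $k$, the number $\max_{u\in B(V,t)}k^Tu$ lies between the inner maximum and twice that maximum.

Khintchine's flatness theorem (see [8]) provides a constant $C_m$ with the following property. If a convex body misses $\mathbb Z^m$, then some function $y\mapsto k^Ty$ with $k\in\mathbb Z^m\setminus\{0\}$ varies by at most $C_m$ on it. Hence, for $\kappa>0$,

$$\kappa\,w(V,t)\ge C_md\ \Longrightarrow\ \text{every translate of }\kappa B(V,t)\text{ meets }a+d\Lambda\text{ for every }a. \tag{2}$$

Conversely, for any point $y$,

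$$w(V,t)<d/4\ \Longrightarrow\ y+B(V,t)\text{ misses }a+d\Lambda\text{ for some }a. \tag{3}$$

To see (3), take a minimizing $k$ and choose $a$ with $k^T(y-a)=d/2$. The function $k^T(\cdot-a)$ has values in $(0,d)$ on $y+B(V,t)$ and in $d\mathbb Z$ on the lattice.

Now let $Y$ be the unit disc, $\Lambda=\mathbb Z^2$ and $\|\nu\|=1$, and consider

$$\min x\quad\text{s.t.}\quad \nu^Ty-x\le0,\ y\in Y.$$

The solution $\bar x=1$ has order one. For $\nu=(1,0)$, $a=0$ and $d=1/(N+\frac12)$ with $N\in\mathbb N$, the error is $d/2$. So estimate (a) is attained.

Take instead $\nu=(1,\sqrt2)/\sqrt3$ and $V=\mathbb R\nu$. From $|k_2^2-2k_1^2|\ge1$ we get $\operatorname{dist}(k,V)\ge1/(3\|k\|)$, and therefore $w(V,t)\ge t^{3/2}/\sqrt3$. For $t\le\frac12$ the rectangle $(1-2t^2)\nu+B(V,t)$ lies in $Y$. By (2) it contains a gridpoint if $t^{3/2}\ge Cd$. Thus

$$\bar x-x_d\le3t^2=O(d^{4/3}).$$

In a general problem the maximizers of $g(x_d,\cdot)$ move with $x_d$, and the unfavorable rational normals are dense on the circle. We therefore cannot expect an improved estimate at all boundary points simultaneously. The next section shows that only a few of them matter.

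## 3 Rate of convergence

Let $\varphi(x)=\max_{y\in Y}g(x,y)$ and $\varphi_+=\max\{\varphi,0\}$. The first lemma restates the feasibility argument of [15, Lemma 3].

**Lemma 1** *Let A1 hold. If $U$ is small enough, there is $q_0>0$ such that for all $x\in U$*

$$\max\{f(x)-f(\bar x),\varphi(x)\}\ge q_0\|x-\bar x\|^p,\qquad f(\bar x)-f(x)\le C\varphi_+(x).$$

PROOF : For $x$ near $\bar x$ we have $D_xg(x,y)\xi\le-\frac12$ on a fixed neighborhood of $Y_0$, and $g(x,y)<0$ on the rest of $Y$. Hence $\hat x=x+2\varphi_+(x)\xi\in F(Y)$ for $x\in U$, if $U$ is small. The second inequality follows from $f(\bar x)\le f(\hat x)$.

Let $e$ be the maximum in the first inequality. By (1), $e\ge\varphi_+(x)$ and $q\|\hat x-\bar x\|^p\le f(\hat x)-f(\bar x)\le Ce$. So $\|x-\bar x\|\le Ce^{1/p}+Ce$, and $e$ is bounded on $U$. $\square$

Let $M\ge1$ bound the first and second derivatives of $f$ and $g$ on $U\times\operatorname{conv}Y$. On this set,

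$$|g(x,y)-g(x,y')-g(x',y)+g(x',y')|\le M\|x-x'\|\,\|y-y'\|. \tag{4}$$

We call $(x',y')\in U\times Y$ a *maximal pair* if $g(x',y')=\varphi(x')$. Its *cap* of size $t$ is

$$K(x',y',t)=\{y\in Y\mid \|y-y'\|\le t,\ g(x',y)\ge g(x',y')-t^2\}.$$

From now on $t_j=2^{-j}$.

**Theorem 1** *Let A1 hold. There are an integer $n_0$ and sets $W_0,W_1,\dots$, each consisting of at most $n_0$ maximal pairs, such that:*

*(a) $\|x'-\bar x\|\le Ct_j$ for $(x',y')\in W_j$.*

*(b) If a grid $G$ meets $K(x',y',t_j)$ for all $(x',y')\in W_j$ and all $j\le l$, then $E(G)\le Ct_l^2$.*

*The sets $W_j$ and the constants depend only on the problem.*

PROOF : Put
$$\varepsilon=\min\{1/8,\ q_0/(512M)\},\qquad \sigma=\max\{1,\ 512/q_0\},\qquad r_j=\sigma t_j^{2/p}.$$
Then $r_j\le\sigma t_j$, $r_0\ge1$ and $r_{j+1}\ge r_j/4$. Consider the shells

$$Z_j=\{x\in U\mid r_j/4\le\|x-\bar x\|\le r_j\}.$$

If $Z_j\ne\emptyset$, then $r_j\le4$. We cover such a shell by compact convex sets $X\subset U$ of diameter at most $\varepsilon r_j$, each meeting $Z_j$. Their number can be bounded in terms of $n$ and $\varepsilon$.

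Fix one set $X$ and let $e=q_0r_j^p/256$. On $X$ we have $r_j/8\le\|x-\bar x\|\le2r_j$. By Lemma 1,

$$\max\{f(x)-f(\bar x),\varphi(x)\}\ge4e,\qquad x\in X. \tag{5}$$

Choose $x_0\in X$ and set $\pi(x)=\frac M2\|x-x_0\|^2$. On $X$ the functions $f+\pi$ and $g(\cdot,y)+\pi$ are convex, and $0\le\pi\le2M\varepsilon^2r_j^p\le e$. Consider the compact convex sets

$$\{x\in X\mid f(x)+\pi(x)\le f(\bar x)+e\},\qquad\{x\in X\mid g(x,y')+\pi(x)\le2e\}, \tag{6}$$

where $(x',y')$ runs through all maximal pairs with $x'\in X$. By (5) they have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. We put the corresponding pairs into $W_j$, and we do this for every $X$.

By MFCQ the Kuhn–Tucker condition
$$Df(\bar x)+\sum_i\lambda_iD_xg(\bar x,y_i)=0$$
holds with $\lambda_i\ge0$ and finitely many $y_i\in Y_0$ (see [7]). We add the pairs $(\bar x,y_i)$ to every $W_j$. The sizes of the $W_j$ are bounded, and (a) holds.

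Now let $G$ be as in (b), and let $x\in F(G)\cap U$ with $f(x)\le f(\bar x)$. Suppose $x$ lies in one of the sets $X$ of a level $j\le l$. Then $x$ belongs to the first set in (6). For a pair $(x',y')$ selected for $X$, take a gridpoint $y$ in its cap. From $g(x,y)\le0$ and (4),

$$g(x,y')\le t_j^2+M\varepsilon r_jt_j\le(1+M\varepsilon\sigma)t_j^2\le q_0\sigma t_j^2/256\le e .$$

So $x$ lies in all the selected sets (6), a contradiction. Consequently $x\notin Z_0\cup\dots\cup Z_l$, which gives $\|x-\bar x\|\le r_l$.

In the same way (4) yields $g(x,y_i)\le t_l^2+Mr_lt_l\le Ct_l^2$. Taylor's formula for $f+\sum_i\lambda_ig(\cdot,y_i)$ at $\bar x$ finally gives

$$f(\bar x)-f(x)\le\sum_i\lambda_ig(x,y_i)+Cr_l^2\le Ct_l^2.\qquad\square$$

To describe the shape of the caps we use the regularity condition of [15].

**A2 :** $Y=\{y\mid v_i(y)\le0,\ i\in I\}$, with $I$ finite and $v_i\in C^2(\mathbb R^m)$. For each $y\in Y$ there is a vector $\eta$ with $Dv_i(y)\eta<0$ for all $i\in I(y):=\{i\mid v_i(y)=0\}$.

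Under A2 the set $Y$ satisfies a uniform interior cone condition. In particular every cap contains a ball, and the Hausdorff distance between $Y$ and $Y_{d,a}$ is of exact order $d$. For $J\subset I$ let $S_J=\{y\in Y\mid v_i(y)=0,\ i\in J\}$ be the corresponding face. As usual, LICQ at $y$ means that the gradients $Dv_i(y)$, $i\in I(y)$, are linearly independent.

**Lemma 2** *Let A1 and A2 hold and let $\bar y\in Y_0$. Consider maximal pairs $(x',y')$ with $y'$ sufficiently near $\bar y$, and sufficiently small $t>0$. For $\theta>0$ put*
$$J=\{i\in I(\bar y)\mid v_i(y')\ge-\theta t\}.$$

*(a) For any $\theta,H>0$ there is $\kappa>0$ with the following property. If $V$ is a subspace with $\operatorname{dist}(Dv_i(y'),V)\le Ht$ for $i\in J$, then $K(x',y',t)$ contains a translate of $\kappa B(V,t)$.*

*(b) If LICQ holds at $\bar y$, there is $\theta>0$ such that $K(x',y',t)$ contains $\{y\in S_J\mid\|y-\tilde y\|\le\theta t\}$ for some $\tilde y\in S_J$.*

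*The constants do not depend on $x'$, $y'$, $t$ or $V$.*

PROOF : Choose $\eta$ such that $Dv_i(y')\eta\le-1$ for $i\in I(\bar y)$ and all $y'$ near $\bar y$. For such $y'$ we have $I(y')\subset J$. Since $y'$ is a maximizer,

$$D_yg(x',y')=\sum_{i\in I(y')}\mu_iDv_i(y'),\qquad\mu_i\ge0. \tag{7}$$

Multiplication by $\eta$ shows that $\sum\mu_i\le M\|\eta\|$.

(a) Let $0<\alpha\le1$, $u\in\alpha^2B(V,t)$ and $y=y'+\alpha t^2\eta+u$. With $C$ independent of $\alpha$, we have $\|y-y'\|\le C\alpha t$ and $|Dv_i(y')u|\le C\alpha^2t^2$ for $i\in J$. Taylor's formula and (7) give

$$\begin{aligned}
v_i(y)&\le(-\alpha+C\alpha^2)t^2, && i\in J,\\
v_i(y)&\le(-\theta+C\alpha)t, && i\in I(\bar y)\setminus J,\\
g(x',y)&\ge g(x',y')-C\alpha t^2 .
\end{aligned}$$

The remaining constraints are inactive near $\bar y$. For a small fixed $\alpha$ we obtain $y\in K(x',y',t)$. So we may take $\kappa=\alpha^2$.

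(b) By LICQ the functions $v_i$, $i\in I(\bar y)$, are part of a coordinate system near $\bar y$. Replacing the coordinates of $y'$ with index in $J$ by zero gives a point $\tilde y\in S_J$ with $\|\tilde y-y'\|\le C\theta t$. Here $C$ is independent of $\theta\le1$.

Let $y\in S_J$ with $\|y-\tilde y\|\le\theta t$. For $i\in I(y')$ we have $v_i(y)=v_i(y')=0$. As in [15, Theorem 1], Taylor's formula for $g(x',\cdot)-\sum\mu_iv_i$ and (7) give
$$g(x',y')-g(x',y)\le C\|y-y'\|^2\le C\theta^2t^2 .$$
It remains to choose $\theta$ small. $\square$

The next assumption depends on an integer $c$.

**A3 :** The grid $Y_d\subset Y$ contains $Y_{d,a}$ for some $a$. If $\bar y\in Y_0$ and $|I(\bar y)|>c$, then LICQ holds at $\bar y$, and for each $J\subset I(\bar y)$ with $|J|>c$ every point of $S_J$ is within distance $d$ of $Y_d\cap S_J$.

If no active index has more than $c$ active constraints, the plain grid $Y_{d,a}$ satisfies A3. Probabilities below refer to the normalized Haar measure on the orthogonal matrices $R$.

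**Theorem 2** *Let A1 and A2 hold and let $1\le c<m$. The following estimates are valid simultaneously for all grids satisfying A3.*

*(a) For almost every $R$ and every $\beta>1$ there is a constant $C$ such that, for all small $d$,*

$$E(Y_d)\le C\big(d^m|\log d|^\beta\big)^{2/(m+c)} .$$

*(b) There are $C,d_0>0$ such that, for each $d\le d_0$ and $0<\alpha<1$, with probability at least $1-\alpha$,*

$$E(Y_d)\le C\,(d^m/\alpha)^{2/(m+c)} .$$

PROOF : For $\bar y\in Y_0$ take $\theta$ from Lemma 2(b) if $|I(\bar y)|>c$, and $\theta=1$ otherwise. Finitely many of the neighborhoods in Lemma 2 cover $Y_0$. By Theorem 1(a) and compactness of $Y$, the points $y'$ occurring in $W_j$ approach $Y_0$ as $j\to\infty$. So there is $j_0\ge1$ such that, for $j\ge j_0$, Lemma 2 applies to every pair in $W_j$, with $t=t_j$ and one of these finitely many points $\bar y$.

If $|J|>c$, then by Lemma 2(b) and A3 the grid meets the cap whenever $d\le\theta t_j$. If $|J|\le c$, choose a $c$-dimensional subspace $V$ containing the gradients $Dv_i(y')$, $i\in J$. By Lemma 2(a) the cap contains a translate of $\kappa B(V,t_j)$. These subspaces do not depend on $R$, $d$ or $a$.

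Let $w_j$ be the minimum of $t_j$ and of the at most $n_0$ numbers $w(V,t_j)$ so obtained. By (2) there is $C_1$ such that all caps of level $j$ are met if $w_j\ge C_1d$. The finitely many caps of the levels $j<j_0$ contain balls. They are therefore met for $d\le d_0$, with $d_0$ independent of $R$. By Theorem 1, for $d\le d_0$,

$$w_j\ge C_1d\ \text{ for } j_0\le j\le l\quad\Longrightarrow\quad E(Y_d)\le Ct_l^2. \tag{8}$$

For $k\in\mathbb Z^m\setminus\{0\}$ the vector $Rk$ is uniformly distributed on a sphere. Hence $\mathbb P(\operatorname{dist}(Rk,V)\le s)\le C(s/\|k\|)^{m-c}$. Since $c\ge1$, it follows that

$$\mathbb P\big(w(V,t)\le\lambda\big)\le C\sum_{0<\|k\|\le\lambda/t^2}\Big(\frac{\lambda}{t\|k\|}\Big)^{m-c}\le C\Big(\frac\lambda t\Big)^{m-c}\Big(\frac{\lambda}{t^2}\Big)^{c}.$$

The next bound follows from this if $\lambda<t_j$, and it is trivial otherwise:

$$\mathbb P(w_j\le\lambda)\le C\lambda^mt_j^{-(m+c)}. \tag{9}$$

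(a) The numbers $\lambda_j=(t_j^{m+c}j^{-\beta})^{1/m}$ decrease to zero. By (9) and the Borel–Cantelli lemma, almost surely $w_j>\lambda_j$ for all but finitely many $j$. At the exceptional levels $w_j\ge t_j^2\ge C_1d$ for small $d$. So (8) applies to the largest $l$ with $\lambda_l\ge C_1d$. We have $l=O(|\log d|)$, and $\lambda_{l+1}<C_1d$ gives $t_l^{m+c}\le Cd^m|\log d|^\beta$. Using only rational $\beta$ makes the null set independent of $\beta$.

(b) By (9), the hypothesis of (8) fails with probability at most $C_2d^mt_l^{-(m+c)}$. Take the largest $l\ge0$ for which this is at most $\alpha$. If there is none, then $d^m/\alpha>1/C_2$, and the claim holds because $E$ is bounded. $\square$

We turn to a fixed lattice $\Lambda$. Here we need a growth condition in the lower level.

**A4 :** The set $Y_0$ is finite, and $g(\bar x,y)\le-q_1\operatorname{dist}(y,Y_0)^2$ on $Y$ for some $q_1>0$.

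For $\bar y\in Y_0$ let $V(\bar y)=\operatorname{span}\{Dv_i(\bar y)\mid i\in I(\bar y)\}$. Define

$$\omega(V)=\inf\Big\{\omega\ge0\ \Big|\ \inf_{k\in\Lambda\setminus\{0\}}\|k\|^\omega\operatorname{dist}(k,V)>0\Big\}\in[0,\infty],$$

$$\bar\omega=\max_{\bar y\in Y_0}\omega(V(\bar y)),\qquad\gamma=1+\frac1{1+2\bar\omega}\in[1,2].$$

The definition implies that

$$0<\omega<\omega(V)\ \Longrightarrow\ \operatorname{dist}(k,V)\le\|k\|^{-\omega}\text{ for infinitely many }k\in\Lambda. \tag{10}$$

**Theorem 3** *Let A1, A2 and A4 hold. For every $R$ and every $\gamma'<\gamma$,*

$$\sup_aE(Y_{d,a})=O(d^{\gamma'})\qquad\text{for }d\to0.$$

PROOF : Let $(x',y')\in W_j$, and let $\bar y$ be a point of $Y_0$ nearest to $y'$. From $g(x',y')\ge g(x',\bar y)$, A4 and (4),

$$q_1\|y'-\bar y\|^2\le g(\bar x,\bar y)-g(\bar x,y')\le M\|x'-\bar x\|\,\|y'-\bar y\| .$$

Thus $\|y'-\bar y\|\le Ct_j$. For large $j$, Lemma 2(a) applies with $\theta=1$, a fixed $H$ and $V=V(\bar y)$. The caps of the finitely many other levels are met for small $d$.

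For $\omega>\bar\omega$ we have

$$w(V,t)\ge C^{-1}\min_{Q>0}\max\{t^2Q,\ tQ^{-\omega}\}=C^{-1}t^{(1+2\omega)/(1+\omega)} .$$

By (2), all caps of level $j$ are met as long as $t_j^2\ge Cd^{1+1/(1+2\omega)}$. Theorem 1 gives the claim if $\omega$ is close to $\bar\omega$. If $\bar\omega=\infty$, we use $w(V,t)\ge t^2$ instead. $\square$

For polynomial problems $\gamma$ can be computed from Schmidt's subspace theorem [12, Chapter VI]. It states the following. If $L_1,\dots,L_e$ are independent linear forms on $\mathbb R^e$ with algebraic coefficients and $\epsilon>0$, then the non-zero integer solutions of $|L_1(k)\cdots L_e(k)|\le\|k\|^{-\epsilon}$ lie in finitely many proper rational subspaces. The formula for $\omega(V)$ below is a known consequence, and we include its short derivation.

**Corollary 1** *Let A1, A2 and A4 hold, let $f,g,v_i$ be polynomials with rational coefficients, and let $\Lambda=\mathbb Z^m$. Then*

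$$\gamma=\min_{\bar y\in Y_0}\ \min_T\ \frac{2\dim T}{\dim T+\dim(T\cap V(\bar y))},$$

*where $T$ runs through the non-zero subspaces spanned by rational vectors.*

PROOF : The set of strict local minimizers is at most countable. By quantifier elimination it is semi-algebraic over $\mathbb Q$. Hence it is finite and consists of algebraic points. So $\bar x$, the finite set $Y_0$ and each $V=V(\bar y)$ are defined over the algebraic numbers.

Write $e=\dim T$ and $b=\dim(T\cap V)$. We must show that $\omega(V)=\omega^*:=\max_Tb/(e-b)$.

If $b=e$ for some $T$, both sides are infinite. If $0<b<e$, Minkowski's theorem in $T$ gives, for every $Q\ge1$, an integer vector $k\neq0$ with $\|k\|\le CQ$ and $\operatorname{dist}(k,V)\le CQ^{-b/(e-b)}$. Hence $\omega(V)\ge\omega^*$.

Suppose $\omega^*<\omega<\omega(V)$. Let $T$ be a rational subspace of least dimension that contains infinitely many of the vectors in (10). Choose $e$ independent algebraic linear forms on $T$, of which $e-b$ vanish on $T\cap V$. The latter are $O(\operatorname{dist}(k,V))$ on $T$. At these vectors the product of all $e$ forms is therefore $O(\|k\|^{b-\omega(e-b)})$, and the exponent is negative. The subspace theorem in $T\cap\mathbb Z^m$ contradicts the minimality of $T$. $\square$

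**Remark :** In this setting $\gamma=1$ exactly when some $V(\bar y)$ contains a non-zero rational vector. An active index with one active constraint contributes the exponent $2\ell/(\ell+1)$, where $\ell$ is the dimension over $\mathbb Q$ of the span of the coordinates of its normal.

## 4 Sharpness of the rates

We now show that the rates are attained by every problem with the usual nondegeneracy properties.

**A5 :** In addition to A4, let the following hold.

(α) For each $\bar y\in Y_0$, $D_yg(\bar x,\bar y)=\sum_{i\in I(\bar y)}\mu_iDv_i(\bar y)$ with all $\mu_i>0$.

(β) The vectors $D_xg(\bar x,\bar y)$, $\bar y\in Y_0$, are linearly independent, and $-Df(\bar x)$ is a combination of them with all coefficients positive.

**Lemma 3** *Let A1, A2 and A5 hold, and let $\bar y\in Y_0$. There is $\kappa_1>0$ such that, for small $t$, every grid $G$ missing $\bar y+B(V(\bar y),t)$ satisfies $\Delta(G)\ge\kappa_1t^2$.*

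PROOF : Let $y\in Y$ be near $\bar y$ with $g(\bar x,y)\ge-s^2$. By A4, $\|y-\bar y\|\le Cs$. By A5(α), $g(\bar x,y)=\sum\mu_iv_i(y)+O(s^2)$. All terms of the sum are non-positive, so $|v_i(y)|\le Cs^2$ for $i\in I(\bar y)$. Hence $|Dv_i(\bar y)(y-\bar y)|\le Cs^2$ for these $i$.

For $s=\kappa t$ with a small fixed $\kappa$, this means $y\in\bar y+B(V(\bar y),t)$. Therefore

$$g(\bar x,y)\le-\kappa^2t^2\quad\text{for all }y\in G\text{ in a fixed neighborhood of }\bar y. \tag{11}$$

By A5(β) we can choose $\zeta$ such that $D_xg(\bar x,\bar y)\zeta=1$, while $D_xg(\bar x,\tilde y)\zeta$ is negative and close to zero for the other $\tilde y\in Y_0$. Then $Df(\bar x)\zeta<0$.

For small $t$ the point $x=\bar x+\frac12\kappa^2t^2\zeta$ lies in $F(G)\cap U$. Near $\bar y$ this follows from (11) and $D_xg\,\zeta\le2$. Near the other active indices it follows from $D_xg\,\zeta\le0$, and on the rest of $Y$ from continuity. Finally, $f(x)\le f(\bar x)-\kappa_1t^2$. $\square$

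**Theorem 4** *Let A1, A2 and A5 hold.*

*(a) For every $R$ and every $\gamma'>\gamma$,*
$$\limsup_{d\to0}\ d^{-\gamma'}\sup_a\Delta(Y_{d,a})=\infty .$$

*(b) Let $\dim V(\bar y)=c$ for some $\bar y\in Y_0$, where $1\le c<m$. For almost every $R$,*
$$\limsup_{d\to0}\ \big(d^m|\log d|\big)^{-2/(m+c)}\sup_a\Delta(Y_{d,a})=\infty .$$

PROOF : Let $V=V(\bar y)$ for some $\bar y\in Y_0$. By (3) and Lemma 3, if $t$ is small and $w(V,t)<d/4$, then $\sup_a\Delta(Y_{d,a})\ge\kappa_1t^2$.

(a) If $\bar\omega=0$, use $w(V,t)\le t$ and $d=5t$. Otherwise choose $\bar y$ with $\omega(V)=\bar\omega$, and choose $0<\omega<\bar\omega$ with $1+1/(1+2\omega)<\gamma'$. For the vectors $k$ in (10) put
$$t=\|k\|^{-1-\omega},\qquad d=5\|k\|^{-1-2\omega}.$$
Then $w(V,t)\le d/5$ and $t^2=(d/5)^{1+1/(1+2\omega)}$.

(b) We use the Khintchine–Groshev theorem (see [3]). Let $\psi$ be decreasing with $\sum_QQ^{c-1}\psi(Q)^{m-c}=\infty$. Then for almost every real $(m-c)\times c$ matrix $A$, the inequality $\|Ak'-k''\|_\infty<\psi(\|k'\|_\infty)$ has integer solutions with $\|k'\|_\infty$ arbitrarily large. For large $Q$ we take
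$$\psi(Q)=(Q^c\log Q\,\log\log Q)^{-1/(m-c)} .$$

Almost surely $R^{-1}V$ is the graph of a matrix $A$, and the distribution of $A$ is absolutely continuous. So for almost every $R$ there are arbitrarily large $Q$ and vectors $k\in\Lambda\setminus\{0\}$ with $\|k\|\le C_3Q$ and $\operatorname{dist}(k,V)\le C_3\psi(Q)$.

Put $t=\psi(Q)/Q$ and $d=5C_3\psi(Q)^2/Q$. Then $w(V,t)\le d/5$, and $t^{m+c}/d^m$ is a constant multiple of $\log Q\,\log\log Q$. Since $|\log d|$ is of order $\log Q$, the claim follows. $\square$

**Remark :** The hypotheses can be met for every $c$. Take $Y=\{y\mid\|y\|^2\le1,\ y_1,\dots,y_c\ge0\}$ and $h_0(y)=-\sum_{i\le c}y_i-\sum_{i>c}y_i^2$, and minimize $x$ subject to $h_0(y)\le x$, $y\in Y$. Here the grids $Y_{d,a}$ also satisfy A3.

**Remark :** Since $f$ is Lipschitz continuous on $U$, Theorem 4 shows that for $p=1$ the bounds on $\|x_d-\bar x\|$ are sharp as well. For $p=2$ they are sharp in the following example.

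With $Y$ and $h_0$ as above and an interior point $y^*$, let $h(y)=h_0(y)\|y-y^*\|^2$. Let $\chi$ be smooth with $|\chi|\le1$, $\chi=1$ near $0$ and $\chi=-1$ near $y^*$. Consider

$$\min x_2\quad\text{s.t.}\quad h(y)+x_1^2\chi(y)-x_2\le0,\ y\in Y.$$

The feasible set is $\{x_2\ge x_1^2\}$, and $\bar x=0$ has order two. Near $\bar x$ the discretized constraints read $x_2\ge x_1^2-e_1$ and $x_2\ge-x_1^2-e_2$, with $0\le e_2\le Cd^2$. Inequality (11) did not use A5(β). So along the grids in the last proof we have $e_1\ge\kappa^2t^2$, while $d=o(t)$. The discrete minimizers satisfy $x_1^2=(e_1-e_2)/2$. Hence $\|x_d-\bar x\|^2\ge\kappa^2t^2/4$ for small $d$.

## 5 Semi-infinite problems with irregular index sets

Without A2 it is not enough to discretize the faces. The set $Y=\{y\in\mathbb R^2\mid y_2^2\le y_1^3(1-y_1)\}$ has a cusp at $0$, and its only faces are $Y$ and $\partial Y$. A grid can have mesh-size $d$ on both while all its points satisfy $y_1\ge d/2$. For the problem $\min x$ subject to $-y_1\le x$, $y\in Y$, the error is then at least $d/2$.

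The following construction works for every compact $Y$. We call a subset of a set *$\rho$-dense* if each point of the set is within distance $\rho$ of it. Let $N(\rho)$ be the least size of a $\rho$-dense subset of $\partial Y$. Given $0<d\le1$, do the following for each $\rho=2^jd\le1$, $j\ge0$:

1. Choose a $\rho$-dense subset of $\partial Y$ with $N(\rho)$ points.
2. On the sphere of radius $2\rho$ around each of these points, choose a $d$-dense set of at most $C2^{j(m-1)}$ points.
3. For each point chosen on a sphere, take one nearest point in $Y$.

Let $P_d$ be the set of all these nearest points. It depends only on $Y$ and $d$.

**Theorem 5** *Let $Y\subset\mathbb R^m$ be any non-empty compact set.*

*(a) If A1 holds, then $E(Y_d\cup P_d)\le Cd^2$ for every $d$-dense grid $Y_d\subset Y$.*

*(b) We always have $|P_d|=O(d^{-m})$. If $\partial Y$ has measure zero, then $|P_d|=o(d^{-m})$. If $N(\rho)=O(\rho^{-s})$ with $s>m-1$, then $|P_d|=O(d^{-s})$.*

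PROOF : (a) Let $x\in F(Y_d\cup P_d)\cap U$. By Lemma 1 it suffices to prove $\varphi(x)\le12Md^2$. Let $y'$ maximize $g(x,\cdot)$ on $Y$. For $0\le\lambda\le1$ put

$$z_\lambda=y'+\frac\lambda M D_yg(x,y')^T,\qquad h_\lambda(y)=\|z_\lambda-y\|^2-\|z_\lambda-y'\|^2 .$$

Then $r:=\|z_1-y'\|\le1$, and for $y\in Y$

$$g(x,y)\ge\varphi(x)-\tfrac M2h_1(y),\qquad h_\lambda(y)=\lambda h_1(y)+(1-\lambda)\|y-y'\|^2. \tag{12}$$

So we need a gridpoint $y$ with $h_1(y)\le24d^2$. If $r<6d$, any $y\in Y_d$ within distance $d$ of $y'$ has $h_1(y)\le d^2+2rd\le13d^2$.

Let $r\ge6d$. By (12), $h_1\ge0$ on $Y$. Thus $y'$ is a point of $Y$ nearest to $z_1\ne y'$, and so $y'\in\partial Y$. Choose $\rho=2^jd$ with $6\rho\le r<12\rho$, and take a point from step 1 within distance $\rho$ of $y'$. The segment from $y'$ to $z_1$ crosses the corresponding sphere at a point $z_\lambda$ with $\rho\le\lambda r\le3\rho$. Hence $\frac1{12}<\lambda\le\frac12$.

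Let $u$ be a point from step 2 with $\|u-z_\lambda\|\le d$, and let $y\in P_d$ be its nearest point. Then

$$h_\lambda(y)=\|u-y\|^2-\|u-y'\|^2+2(u-z_\lambda)^T(y-y')\le2d\|y-y'\| .$$

By (12),
$$\lambda h_1(y)\le2d\|y-y'\|-\tfrac12\|y-y'\|^2\le2d^2,$$
and therefore $h_1(y)\le24d^2$.

(b) For any $s$, the construction gives

$$d^s|P_d|\le C\sum_{j\ge0,\ 2^jd\le1}2^{-j(s-m+1)}\,(2^jd)^sN(2^jd).$$

This is bounded if $s>m-1$ and $\rho^sN(\rho)$ is bounded. For $s=m$, the quantity $\rho^mN(\rho)$ is at most a constant times the volume of the $\rho$-neighborhood of $\partial Y$. It is therefore always bounded, and it tends to zero with $\rho$ if $\partial Y$ has measure zero. In that case the sum tends to zero by dominated convergence. $\square$

**Remark :** This proof does not use (4). It is enough that $f$ is Lipschitz continuous near $\bar x$ and that $g$, $D_xg$, $D_yg$ and $D_y^2g$ are continuous. If $Y$ has positive volume, every $d$-dense grid has at least a constant times $d^{-m}$ points. The rate $d^{2/p}$ then costs at most a constant factor in the size of the grid, and a factor $1+o(1)$ if $\partial Y$ has measure zero.
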